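# Dominating the Oracle in Doubly Robust Estimation of the Hazard Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the precision of doubly robust estimators of a constant conditional hazard difference under competing risks. Our benchmark is the oracle estimator, which solves one of the existing doubly robust scores using the true propensity score, censoring distribution and hazards. We show that a wrong outcome model need not cost anything against this benchmark. After one scalar calibration per cause, the efficient score evaluated at an arbitrary working hazard is at least as precise as the oracle score with the same weights. We then construct an explicit estimator whose asymptotic covariance is at most that of both oracle estimators of Rava and Xu, whenever either of two finite-dimensional working models is correct. The result is uniform over measurable hazards bounded away from zero and infinity, with covariates of any dimension. Finally, among all link functions for the hazard, only the additive one allows the oracle to be matched in this way.

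## 1 Introduction

The question studied here arises from the analysis by Rava and Xu (2021) of mid-life drinking and late-life cognitive impairment, where death is a competing risk. They describe the treatment effect by a constant difference between cause-specific hazards and leave the effect of the covariates unspecified. The unknown hazard enters their efficient score twice, as a weight and in the compensator. They replace the weight by one that is free of the hazard, and keep a working hazard in the compensator. This gives two doubly robust scores, which extend those of Dukes et al. (2019) and Hou et al. (2019) for a single type of failure.

When all working models are correct, these estimators have the same limit distribution as their *oracle* versions, in which every nuisance function is known. When the outcome model is wrong, consistency survives but this precision may not. In Scenario 4 of Rava and Xu, with a correct propensity model, the empirical standard deviations are 0.091–0.095. The model-based standard errors, which estimate the oracle values, are 0.077–0.080.

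Such a loss seems inevitable. In the partially linear model, the mean squared error of the outcome regression adds to the variance of the score. Accordingly, the literature on improved doubly robust estimation seeks the best estimator within a wrong working model, or one that beats other feasible estimators (Tan, 2006; Rubin and van der Laan, 2008; Cao et al., 2009; Rotnitzky et al., 2012). Efficient estimators for additive hazards (Lin and Ying, 1994; McKeague and Sasieni, 1994) need a consistent estimate of the hazard. None is available uniformly when the hazard is an arbitrary function of the covariates; see Robins and Ritov (1997).

The closest earlier result is due to Vansteelandt et al. (2014). They showed that in a randomized experiment, covariate adjustment leaves the asymptotic variance of Aalen's least squares estimator unchanged. We know of no corresponding guarantee for doubly robust estimation under confounding and dependent censoring.

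We ask whether a feasible estimator can be at least as precise as the oracle, *whichever working model is wrong*. It can. The main step is to use the same wrong hazard in the weight and in the compensator. An exact identity then bounds the covariance by that of the oracle, for every true hazard, propensity score, censoring distribution and effect size. The gain can be large. The conclusion resembles the theorem of Chernoff and Savage (1958), in that a score built for the wrong distribution never loses to the standard procedure.

Section 2 rewrites the efficient score, and Section 3 compares it with the oracle. Section 4 constructs the estimator and gives its asymptotic distribution. Section 5 shows that the phenomenon characterizes the additive scale. Section 6 gives some exact efficiencies, and Section 7 is a discussion. All proofs are in Section 8.

### 1.1 Model and notation

Let $T$ be the failure time, $\epsilon\in\{1,\dots,J\}$ its type, $A\in\{0,1\}$ the treatment and $Z$ the covariates. The censoring time satisfies $C\perp(T,\epsilon)\mid(A,Z)$, and follow-up ends at $\tau<\infty$. Put
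$$X=\min(T,C,\tau),\qquad \delta=1\{X=T\},\qquad Y(t)=1\{X\ge t\},$$
and $N_j(t)=1\{X\le t,\delta=1,\epsilon=j\}$. Integrals run over $[0,\tau]$. We write $\mathbb P_n$ for the average over $n$ independent observations and $\preceq$ for the positive semidefinite order.

The cause-specific hazards are
$$h_j(t\mid A,Z)=\beta_jA+\lambda_j(t,Z),\qquad j=1,\dots,J,\tag{1}$$
with $\lambda_j$ measurable and otherwise unspecified. Let $\pi(Z)=P(A=1\mid Z)$, $S_c(t\mid A,Z)=P(C\ge t\mid A,Z)$ and $\beta_+=\sum_j\beta_j$.

**Assumption 1.** For a constant $K$, we have $1/K\le h_j\le K$, $\ 1/K\le\pi\le1-1/K$ and $S_c(\tau\mid A,Z)\ge1/K$.

Under (1),
$$E\{Y(t)\mid A,Z\}=S_c(t\mid A,Z)\exp\Big\{-\beta_+At-\sum_j\int_0^t\lambda_j(s,Z)\,ds\Big\}.\tag{2}$$
Hence the probability of treatment in the risk set, $e(t,Z)=P(A=1\mid X\ge t,Z)$, does not involve the $\lambda_j$:
$$e=\operatorname{expit}(\omega-\beta_+t),\qquad \omega(t,Z)=\log\frac{\pi(Z)S_c(t\mid1,Z)}{\{1-\pi(Z)\}S_c(t\mid0,Z)}.\tag{3}$$
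We will use the hazard average
$$g_j=\lambda_j+(1-e)\beta_j=e\,h_j(t\mid0,Z)+(1-e)\,h_j(t\mid1,Z)$$
and, for $f=f(t,Z)$, the notation
$$\langle f\rangle=E\int f\,(A-e)^2\,Y\,dt.$$

The scores of Rava and Xu have the form
$$\int w_j(t,Z)(A-e)\{dN_j-(\beta_jA+\lambda_j^*)Y\,dt\},\qquad j=1,\dots,J,\tag{4}$$
where $\lambda_j^*$ is a working hazard. Their Score 2 has weight $w^{(2)}=1$. Their Score 1 has weight
$$w^{(1)}=\frac{(1-\pi)\exp(\beta_+t)}{S_c(t\mid1,Z)}+\frac{\pi}{S_c(t\mid0,Z)},$$
and its simplified version omits $S_c$.

The *oracle score* $U_j(w_j)$ is (4) with the true $\pi$, $S_c$ and $\lambda_j$. The corresponding estimator has asymptotic covariance $\operatorname{diag}\{1/\mathcal I_j(w_j)\}$, where
$$\mathcal I_j(w)=\frac{\langle w\rangle^2}{\langle w^2g_j\rangle}\le\langle1/g_j\rangle=:\mathcal I_j^{\rm eff}.\tag{5}$$
The covariance formula is a special case of Lemma 1 below, and the inequality is Cauchy–Schwarz.

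## 2 The efficient score at a working hazard

Let $dM_j=dN_j-h_jY\,dt$. By Theorem 1 of Rava and Xu, the efficient score has components $\int(A-r_j)\,dM_j/h_j$, where $r_j=e\,h_j(t\mid0,Z)/g_j$. Checking $A=0$ and $A=1$ gives
$$(A-r_j)/h_j=(A-e)/g_j,\tag{6}$$
$$(A-e)h_j=(A-e)g_j+\beta_je(1-e).\tag{7}$$
Both identities are algebraic, so they also hold for working values of $e$ and of the hazards. By (6), the efficient score is $U_j(1/g_j)$, and $\mathcal I_j^{\rm eff}$ is the efficient information.

For functions $w$ and $m$ of $(t,Z)$, define
$$\Psi_j(w,m)=\int w\{(A-e)\,dN_j-\beta_je(1-e)Y\,dt\}-\int m\,(A-e)Y\,dt.\tag{8}$$
By (7), the score (4) equals $\Psi_j(w_j,w_jg_j^*)$, where $g_j^*=\lambda_j^*+(1-e)\beta_j$.

If the same working hazard supplies the weight, so that $w_j=1/g_j^*$, it cancels from the last integral. We obtain the *tied score*
$$\psi_j(w)=\Psi_j(w,1).\tag{9}$$
It is affine in $w$, and we use it for any bounded $w$, positive or not.

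For a vector of scores $\Psi$, let $\Sigma=E\Psi\Psi^\top$ and $G=-E\,\partial\Psi/\partial\beta^\top$. The derivative includes the dependence of $e$ on $\beta$ in (3). When $\omega$ is known, the asymptotic covariance of the estimator is the sandwich matrix $G^{-1}\Sigma G^{-\top}$.

**Lemma 1.** *Let $w_j$ and $m_j$ be bounded. Put $u_j=w_jg_j-m_j$ and $\bar m_j(t,Z)=\int_0^tm_j(s,Z)\,ds$. Then $\Psi=\{\Psi_j(w_j,m_j)\}_j$ has mean zero, and*
$$G_{jl}=1\{j=l\}\langle w_j\rangle-\langle t\,u_j\rangle,$$
$$\Sigma_{jl}=1\{j=l\}\langle w_j^2g_j\rangle-\langle u_j\bar m_l\rangle-\langle u_l\bar m_j\rangle.$$
*The matrix $G$ is unchanged if $w_j$ and $m_j$ depend smoothly on $\beta$.*

The function $u_j$ measures the misspecification and vanishes for the oracle. In general it can inflate $\Sigma$ and make $G$ singular. For the tied score $\bar m_j=t$, so the same moments perturb $G$ and $\Sigma$.

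## 3 Comparison with the oracle scores

Define
$$\Omega_j(w)=2\langle w\rangle-\langle w^2g_j\rangle=\mathcal I_j^{\rm eff}-\big\langle g_j(w-1/g_j)^2\big\rangle.\tag{10}$$
Call $w_j$ *calibrated* if $\langle w_j\rangle=\langle w_j^2g_j\rangle>0$. In that case $\Omega_j(w_j)=\mathcal I_j(w_j)$. Any weight with $\langle w_j\rangle\ne0$ becomes calibrated when multiplied by
$$\frac{\langle w_j\rangle}{\langle w_j^2g_j\rangle}=\frac{E\int w_j(A-e)^2Y\,dt}{E\int w_j^2(A-e)^2\,dN_j}.$$
This constant can be estimated without an outcome model. Rescaling does not change the oracle estimator.

**Theorem 1.** *Suppose that (1) and Assumption 1 hold and that $w_1,\dots,w_J$ are bounded. Let $G$ and $\Sigma$ refer to the tied score $\{\psi_j(w_j)\}_j$, and put $\Omega=\operatorname{diag}\{\Omega_j(w_j)\}$.*

*(a) We have*
$$G+G^\top-\Sigma=\Omega.$$
*If $\Omega$ is positive definite, then $G$ is invertible and $G^{-1}\Sigma G^{-\top}\preceq\Omega^{-1}$.*

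*(b) If the weights are calibrated, the tied score is at least as precise as the oracle score. With $\mathcal I=\operatorname{diag}\{\mathcal I_j(w_j)\}$ and $c_j=\langle t(w_jg_j-1)\rangle$,*
$$G^{-1}\Sigma G^{-\top}=\mathcal I^{-1}-\operatorname{tr}(\mathcal I^{-1})\,(G^{-1}c)(G^{-1}c)^\top.$$

*(c) Suppose the weights are calibrated and $\mathcal I_j(w_j)<\mathcal I_j^{\rm eff}$ for some $j$. Then the score (8) with $m_j=(1+w_jg_j)/2$ has a sandwich matrix that is $\preceq\mathcal I^{-1}$ and different from $\mathcal I^{-1}$.*

Part (c) says that for inefficient positive weights, the true hazard is never the best working hazard in (4).

*Remark 1.* There is a geometric explanation. Apply Lemma 1 to the weight $w-1/g_j$, first with $m=0$ and then with $m=wg_j-1$. This gives
$$E\{\psi_j(w)-U_j(1/g_j)\}^2=\big\langle g_j(w-1/g_j)^2\big\rangle=E\{U_j(w)-U_j(1/g_j)\}^2.$$
Thus the tied and oracle scores are equally far from the efficient score. The calibrated oracle score is already the closest multiple of itself, while the tied score in general is not. For one sample, the underlying isometry is that of Ritov and Wellner (1988) and Efron and Johnstone (1990). Criterion (10) is a counting process analogue of score matching (Hyvärinen, 2005; Feng et al., 2024).

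*Remark 2.* The domination does not depend on the treatment being binary. Section 8.3 proves it for bounded vector-valued treatments, including continuous exposures as in Dukes et al. (2019).

## 4 Estimation and inference

We use two working models.

- Model $\mathcal A$ specifies $\pi$ and $S_c$ up to a finite-dimensional parameter $\alpha$, and so gives $\omega(t,z;\alpha)$. It is fitted by maximum likelihood, with score $S_\alpha$. If censoring is assumed not to depend on $A$ given $Z$, then $S_c$ cancels from (3) and need not be modeled. A known $\omega$ is also allowed.
- Model $\mathcal B$ specifies $\lambda_j(t,z)=\gamma_j^\top v(t,z)$ for a known vector $v$.

The user also lists the weights $w^{(1)},\dots,w^{(q)}$ whose oracles are to be matched, for example those of Scores 1 and 2. These may depend on $(\alpha,\beta)$.

Let $\chi$ be a fixed function from $\mathbb R$ to a compact subset of $(0,\infty)$, with two bounded continuous derivatives, that equals the identity on a neighborhood of $[1/K,K]$. Let $\rho$ be a positive constant times $1/\log n$. This ridge parameter lets us avoid further conditions on collinearity. We write $\mathrm{Id}$ for an identity matrix.

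### 4.1 The estimator

**Step 1: preliminary fit.** Put $\hat e=\operatorname{expit}\{\omega(t,Z;\hat\alpha)-\hat\kappa t\}$, where $\hat\kappa$ solves the monotone equation $\mathbb P_n\int(A-\hat e)Y\,dt=0$. With $x=(A,v^\top)^\top$, let $\tilde\gamma_j$ be the coefficient of $v$ in the least squares estimate
$$\Big(\mathbb P_n\int xx^\top Y\,dt\Big)^{-1}\mathbb P_n\int x\,dN_j.$$
Define
$$\tilde\beta_j=\frac{\mathbb P_n\int(A-\hat e)(dN_j-\tilde\gamma_j^\top v\,Y\,dt)}{\mathbb P_n\int(A-\hat e)A\,Y\,dt}.$$
Set $\tilde e=\operatorname{expit}\{\omega(t,Z;\hat\alpha)-\tilde\beta_+t\}$ and $\tilde h_j=\chi(\tilde\beta_jA+\tilde\gamma_j^\top v)$. Finally, set
$$\tilde g_j=\tilde e\,\tilde h_j(t\mid0,Z)+(1-\tilde e)\,\tilde h_j(t\mid1,Z),\qquad \tilde r_j=\tilde e\,\tilde h_j(t\mid0,Z)/\tilde g_j.$$

**Step 2: tied score.** We estimate $\langle f\rangle$ and $\langle fg_j\rangle$ by
$$[f]=\mathbb P_n\int f(A-\tilde e)^2Y\,dt,$$
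$$[f]_j=\mathbb P_n\int f(A-\tilde e)\{(A-\tilde e)\,dN_j-\tilde\beta_j\tilde e(1-\tilde e)Y\,dt\}.$$
Let $b_j=(w^{(1)},\dots,w^{(q)},1/\tilde g_j)^\top$, evaluated at $(\hat\alpha,\tilde\beta)$. The ridge normal equations for (10) give
$$\hat w_j=1/\tilde g_j+\hat\theta_j^\top b_j,\qquad \hat\theta_j=\big([b_jb_j^\top]_j+\rho\,\mathrm{Id}\big)^{-1}\big([b_j]-[b_j/\tilde g_j]_j\big).$$
Let $\hat\psi$ be (9) evaluated at $(\hat w,\tilde e,\tilde\beta)$, and put
$$\hat\beta^{A}=\tilde\beta+\hat G^{-1}\mathbb P_n\hat\psi,\qquad \hat G_{jl}=1\{j=l\}[\hat w_j]-[t\hat w_j]_j+[t].$$

**Step 3: weighted least squares.** Let $R_j=(v^\top,\tilde r_j)^\top$ and
$$\hat\eta_j=\Big(\mathbb P_n\int\frac{R_jR_j^\top}{\tilde h_j}Y\,dt+\rho\,\mathrm{Id}\Big)^{-1}\mathbb P_n\int\frac{R_j(A-\tilde r_j)}{\tilde h_j}Y\,dt.$$
With $\hat H_j=(A-\tilde r_j-\hat\eta_j^\top R_j)/\tilde h_j$, put
$$\hat\beta_j^{B}=\frac{\mathbb P_n\int\hat H_j(dN_j-\tilde\gamma_j^\top v\,Y\,dt)}{\mathbb P_n\int\hat H_jA\,Y\,dt}.$$
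This step uses two familiar devices: adding a function of the propensity score as a regressor (Bang and Robins, 2005), and removing the sensitivity to a fitted nuisance parameter (Vermeulen and Vansteelandt, 2015).

**Step 4: combination.** The likelihood equation and Steps 1–3 form one stacked estimating equation $\mathbb P_nF(\xi)=0$ for all the parameters $\xi$ above. Let $\hat\varphi^A$ and $\hat\varphi^B$ be the blocks of $-\{\mathbb P_n\partial_\xi F(\hat\xi)\}^{-1}F(\hat\xi)$ corresponding to $\hat\beta^A$ and $\hat\beta^B$. With $\hat d=\hat\varphi^A-\hat\varphi^B$, define
$$\hat W=\mathbb P_n(\hat\varphi^A\hat d^\top)\{\mathbb P_n(\hat d\hat d^\top)+\rho\,\mathrm{Id}\}^{-1},$$
$$\hat\beta=\hat\beta^A-\hat W(\hat\beta^A-\hat\beta^B),\qquad \hat V=\mathbb P_n(\hat\varphi^A-\hat W\hat d)^{\otimes2}.$$

After $\hat\alpha$ and $\hat\kappa$ are found, every step solves a linear system. We define the estimator arbitrarily if a step has no solution, an event whose probability tends to zero.

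### 4.2 Asymptotic properties

The distribution, the covariate space and the working models may all change with $n$. Only $J$, $\tau$, $K$, $q$ and the dimensions of $\alpha$ and $v$ are fixed.

**Assumption 2.**

(i) $|v|\le K$ and $E\int xx^\top Y\,dt\succeq K^{-1}\mathrm{Id}$.

(ii) There is an $\alpha^*$ with $ES_\alpha(\alpha^*)=0$, $\ \hat\alpha-\alpha^*=o_p(1)$ and $\|\{E\,\partial_\alpha S_\alpha(\alpha^*)\}^{-1}\|\le K$. It is the true value when $\mathcal A$ is correct.

(iii) Within distance $1/K$ of $(\alpha^*,\beta)$, the functions $S_\alpha$, $\omega$ and $w^{(k)}$ are twice continuously differentiable in the parameters. They and these derivatives are bounded by $K$, and $w^{(k)}\ge1/K$.

No smoothness in $t$ or $z$ is assumed.

**Theorem 2.** *Suppose that (1) and Assumptions 1 and 2 hold, and that for each $n$ at least one of $\mathcal A$ and $\mathcal B$ is correct. Then there are matrices $V_n$, with eigenvalues bounded away from zero and infinity, such that*
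$$\sqrt n\,V_n^{-1/2}(\hat\beta-\beta)\overset{D}{\to}N(0,\mathrm{Id}),\qquad \hat V-V_n=o_p(1).$$

*(a) If $\mathcal A$ is correct, then whatever the $\lambda_j$,*
$$V_n\preceq\operatorname{diag}\Big\{\min_k1/\mathcal I_j(w^{(k)})\Big\}+o(1)\,\mathrm{Id}.$$

*(b) If $\mathcal B$ is correct, then whatever $\pi$ and $S_c$,*
$$V_n\preceq\operatorname{diag}\{1/\mathcal I_j^{\rm eff}\}+o(1)\,\mathrm{Id}.$$

The information quantities in (a) and (b) are computed at the true nuisance functions. By (5), in both cases every linear combination of the $\beta_j$ is estimated at least as precisely as by each listed oracle. When both models are correct, (b) gives local efficiency. Since the theorem covers arbitrary sequences of distributions, the Wald intervals are uniformly valid under Assumptions 1 and 2.

*Remark 3.* The model-based variance formulas of Rava and Xu contain no fitted outcome model. Under $\mathcal A$ they estimate the oracle variances. If the weights of Scores 1 and 2 are listed, these formulas are therefore asymptotically conservative for $\hat\beta$, however badly $\mathcal B$ fails.

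## 5 Other effect scales

We now ask whether the same is possible for other effect measures, such as the hazard ratio. It suffices to consider the simplest design. Take $J=1$, $\pi=1/2$, censoring only at $\tau$, and $Z$ uniform on $[0,1]^2$. Suppose that
$$\ell\{h(t\mid A,Z)\}=\beta A+\ell\{\lambda(t,Z)\},\tag{11}$$
where $\ell$ is twice continuously differentiable on $(0,\infty)$ and $\ell'>0$. Put $\zeta=1/\ell'$.

At $\beta=0$ the oracle Score 2 is $\int(A-\tfrac12)(dN-\lambda Y\,dt)$, whatever the link. Let $\Phi$ be the standard normal distribution function and $z_0=\Phi^{-1}(0.95)$. The one-sided 5% test based on this score has asymptotic power
$$p_\ell(\lambda)=\Phi\{\mathcal I_\ell(\lambda)^{1/2}-z_0\},\qquad \mathcal I_\ell(\lambda)=\frac{\{E\int\zeta(\lambda)Y\,dt\}^2}{4E\delta},$$
at $\beta=n^{-1/2}$. The expectations here are taken at $\beta=0$.

Say that *the oracle can be matched* if for each $K$ there are tests, not depending on $\lambda$, with the following property. For every sequence of measurable $\lambda_n$ with values in $[1/K,K]$, the rejection probability is at most $0.05+o(1)$ at $\beta=0$, and at least $p_\ell(\lambda_n)-o(1)$ at $\beta=n^{-1/2}$.

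**Theorem 3.** *Under (11), the oracle can be matched if and only if $\ell$ is affine.*

The impossibility applies to all tests, whether or not they are built from scores.

## 6 Numerical illustration

Consider a randomized trial with $J=1$, constant $\pi$, $\beta=0$ and no censoring, and let $\tau\to\infty$. Let $\mu$ and $\sigma^2$ be the marginal mean and variance of $T$. The following moment calculations need only $0<\sigma^2<\infty$.

The oracle Score 2 has information $\pi(1-\pi)\mu^2$, as does the two-sample estimator of Lin and Ying. The calibrated constant weight is $w=\mu$, and the tied score at $\beta=0$ is $(A-\pi)(\mu-T)$. It has
$$G=\pi(1-\pi)(\mu^2+\sigma^2)/2,\qquad \Sigma=\pi(1-\pi)\sigma^2.$$
Its efficiency relative to the oracle is therefore
$$\frac14\Big(\frac\sigma\mu+\frac\mu\sigma\Big)^2\ge1.$$

So against additive alternatives, comparing mean survival times is never asymptotically less efficient than the log-rank test. This remains true when the log-rank test is adjusted with the true conditional hazard. The ratio is unbounded, and some values follow.

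| Distribution of $T$ | Relative efficiency |
|---|---|
| Exponential | 1.00 |
| Weibull, shape 1/2 | 1.80 |
| Weibull, shape 2 | 1.48 |
| Weibull, shape 3 | 2.43 |
| Hazard $\exp(Z)$, $Z$ normal with variance 1 | 1.67 |
| Hazard $\exp(Z)$, $Z$ normal with variance 2 | 3.96 |

## 7 Discussion

For the hazard difference, an outcome model is needed for precision only through the weights that it suggests. Once the weights are chosen, knowing the true compensator gives no advantage over a calibrated tied score. The outcome model still protects against errors in the treatment and censoring models. Theorem 1(a) also makes the Jacobian of a calibrated tied score invertible, a property that needs separate assumptions for the scores (4) under misspecification.

The results have several limits. Under $\mathcal A$ alone we match the oracles with the listed weights, and we do not claim the efficiency bound. Theorem 2 treats finite-dimensional working models. These include piecewise constant baselines, but not the unspecified baselines in the working models of Rava and Xu, nor nuisance estimators converging more slowly than root-$n$. The comparisons are asymptotic, and we have not run simulations. Finally, if the constant difference in (1) fails, different weights lead to different estimands.

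## 8 Supplementary materials

We repeatedly use $E\int f\,dN_j=E\int fh_jY\,dt$ for bounded $f(t,A,Z)$. For bounded $f(t,Z)$, the definition of $e$ gives
$$E\int f(A-e)Y\,dt=0,\qquad E\int f(A-e)A\,Y\,dt=E\int fe(1-e)Y\,dt=\langle f\rangle.\tag{12}$$

### 8.1 Proof of Lemma 1

Evaluate (8) at trial values $\beta^*$ and $e^*$. Identity (7), applied with $e^*$, gives
$$E\Psi_j=E\int\Big[(A-e^*)\big\{w_j\big(\lambda_j+(1-e^*)\beta_j\big)-m_j\big\}+(\beta_j-\beta_j^*)w_je^*(1-e^*)\Big]Y\,dt.\tag{13}$$
At the true values this is zero by (12).

Now take $e^*=\operatorname{expit}(\omega-\beta_+^*t)$ and differentiate (13) in $\beta_l^*$ at $\beta^*=\beta$. The factor $A-e^*$ has derivative $te(1-e)$ and contributes $\langle tu_j\rangle$. The derivative of the braces is a function of $(t,Z)$, so it contributes zero by (12). This holds even if $w_j$ and $m_j$ depend on $\beta^*$. The last term contributes $-1\{j=l\}\langle w_j\rangle$. This proves the formula for $G$.

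For $\Sigma$, put
$$H_j=w_j(A-e),\qquad k_j=w_j\beta_je(1-e)+m_j(A-e),\qquad \bar k_j(t)=\int_0^tk_j\,ds.$$
Then $\Psi_j=\int H_j\,dN_j-\bar k_j(X)$. A subject fails at most once, and does so at time $X$. Hence
$$\Psi_j\Psi_l=1\{j=l\}\int H_j^2\,dN_j-\int H_j\bar k_l\,dN_j-\int H_l\bar k_j\,dN_l+\int(k_j\bar k_l+k_l\bar k_j)Y\,dt.$$
With $d_j=H_jh_j-k_j$, taking expectations gives
$$\Sigma_{jl}=1\{j=l\}E\int H_j^2h_jY\,dt-E\int(d_j\bar k_l+d_l\bar k_j)Y\,dt.\tag{14}$$
By (7) and (12), the first expectation is $\langle w_j^2g_j\rangle$. By (7), $d_j=(A-e)u_j$. Finally, $\bar k_l-A\bar m_l$ is a function of $(t,Z)$, so (12) gives $E\int d_j\bar k_lY\,dt=\langle u_j\bar m_l\rangle$. ∎

### 8.2 Proof of Theorem 1

We first record a matrix fact. Suppose that $\Sigma\succeq0$ and that $Q=G+G^\top-\Sigma$ is positive definite. Then $2y^\top Gy\ge y^\top Qy$ for all $y$. So $G$ is invertible and $\|G^{-1}\|\le2\|Q^{-1}\|$. Expanding the product shows that
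$$Q^{-1}-G^{-1}\Sigma G^{-\top}=G^{-1}(G-Q)Q^{-1}(G-Q)^\top G^{-\top}\succeq0.\tag{15}$$

(a) For $m_j=1$, Lemma 1 gives
$$G_{jl}=1\{j=l\}\langle w_j\rangle-c_j,\qquad \Sigma_{jl}=1\{j=l\}\langle w_j^2g_j\rangle-c_j-c_l.$$
Thus $Q=\Omega$, and (15) applies.

(b) For calibrated weights, $Q=\mathcal I$ and $G-Q=-c\mathbf 1^\top$. Substitute these in (15).

(c) The score in question is $(U+\psi)/2$. Both $U$ and $\psi$ have $Q=\mathcal I$, the former because $G=\Sigma=\mathcal I$. Since $G$ is linear in the score, the parallelogram identity shows that their average has
$$Q=\mathcal I+\tfrac14E(U-\psi)^{\otimes2}.$$
By (15), it remains to show that $U-\psi$ is not almost surely zero. We have
$$\psi_j-U_j=\int_0^X(A-e)(w_jg_j-1)\,dt.$$
By Assumption 1, the conditional distribution of $X$ given $(A,Z)$ has support $[0,\tau]$. If the integral vanished almost surely, continuity in its upper limit would give $w_jg_j=1$ almost everywhere. That would imply $\mathcal I_j(w_j)=\mathcal I_j^{\rm eff}$, which fails for some $j$. ∎

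### 8.3 General treatments

Let $A\in\mathbb R^p$ be bounded and $h_j=\beta_j^\top A+\lambda_j$. The risk-set mean
$$\mathcal E_tf=E\{fY(t)\mid Z\}/E\{Y(t)\mid Z\}$$
is again free of the $\lambda_j$, by (2). Let $H_j(t,A,Z)$ be a bounded $p$-vector, smooth in $\beta$, with $\mathcal E_tH_j=0$ at every $\beta$.

The oracle score $\int H_j\,dM_j$ has slope $D_j=E\int H_jA^\top Y\,dt$ and variance $V_j=E\int H_jH_j^\top dN_j$. Assume that both are nonsingular. Replacing $H_j$ by $D_j^\top V_j^{-1}H_j$ makes $D_j=V_j=\mathcal I_j$, the oracle information. Define
$$\psi_j=\int H_j\,dN_j-\int k_jY\,dt,\qquad k_j=\mathcal E_t(H_jA^\top)\beta_j+A-\mathcal E_tA.$$

The drift $d_j=H_jh_j-k_j$ satisfies $\mathcal E_td_j=0$, so $\psi$ is unbiased at every $\beta$. Its slope is therefore the derivative of its mean with respect to the true parameter. With $c_j=E\int t\,d_jA^\top Y\,dt$, differentiating (2) and $h_j$ gives
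$$G_{jl}=1\{j=l\}\mathcal I_j-c_j.$$
Since $\int_0^tk_l\,ds-tA$ depends only on $(t,Z)$, the vector form of (14) gives
$$\Sigma_{jl}=1\{j=l\}\mathcal I_j-c_j-c_l^\top.$$
Hence $G+G^\top-\Sigma=\operatorname{diag}(\mathcal I_j)$, and (15) proves the domination. ∎

### 8.4 Proof of Theorem 2

A star denotes the population value of a quantity. It is obtained by replacing $\mathbb P_n$ by $E$ and $\hat\alpha$ by $\alpha^*$, while keeping $\rho$. All constants are uniform in $n$. The symbol $L_n$ denotes a constant times a power of $\log n$, and may change between occurrences.

**Population values.** We show that $\beta^{A*}=\beta^{B*}=\beta$ under either model, and that each population matrix inverted in Steps 1–3 has an inverse of order at most $1/\rho$.

*Step 1.* The map
$$\kappa\mapsto E\int\{A-\operatorname{expit}(\omega^*-\kappa t)\}Y\,dt$$
is increasing. Since $|\omega^*|\le K$, it converges, uniformly in $n$, to $E\int AY\,dt$ as $\kappa\to\infty$ and to $-E\int(1-A)Y\,dt$ as $\kappa\to-\infty$. Both limits are bounded away from zero. So the root $\kappa^*$ is bounded, and the derivative is bounded away from zero near it.

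By Assumption 2(i), $\gamma_j^*$ is bounded. With $e^\circ=\operatorname{expit}(\omega^*-\kappa^*t)$,
$$\tilde\beta_j^*-\beta_j=\frac{E\int(A-e^\circ)(\lambda_j-\gamma_j^{*\top}v)Y\,dt}{E\int A(1-e^\circ)Y\,dt},$$
and the denominator is bounded away from zero. Under $\mathcal A$ we have $\kappa^*=\beta_+$ and $e^\circ=e$. Under $\mathcal B$ we have $\gamma_j^*=\gamma_j$. In both cases $\tilde\beta^*=\beta$.

*Step 2.* Write $e^*,h_j^*,g_j^*,r_j^*$ for the population values of $\tilde e,\tilde h_j,\tilde g_j,\tilde r_j$. Put $g_j^\dagger=\lambda_j+(1-e^*)\beta_j$, which lies in $[1/K,K]$. By (7), $[f]_j^*=[fg_j^\dagger]^*$. The matrix defining $\theta_j^*$ is therefore $\succeq\rho\,\mathrm{Id}$, and $\theta_j^*$ maximizes
$$2[w]^*-[w^2g_j^\dagger]^*-\rho|\theta|^2,\qquad w=1/g_j^*+\theta^\top b_j^*.\tag{16}$$

Under $\mathcal B$ we have $h_j^*=h_j$ and $g_j^*=g_j^\dagger$. So $\theta_j^*=0$ and $w_j^*=1/g_j^\dagger$. Equation (13) then gives $E\psi^*=0$. Also $G^*=\operatorname{diag}([1/g_j^\dagger]^*)$. Its diagonal is bounded away from zero, because $[1]^*\ge\langle1\rangle$.

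Under $\mathcal A$ we have $e^*=e$. So $E\psi^*=0$, the matrix $G^*$ is that of Theorem 1, and (16) equals $\Omega_j(w)-\rho|\theta|^2$. The calibrated multiple of each $w^{(k)}$ corresponds to a bounded $\theta$, with last coordinate $-1$. Consequently
$$\Omega_j(w_j^*)\ge\max_k\mathcal I_j(w^{(k)})-O(\rho).\tag{17}$$
The right side is bounded away from zero for large $n$. So $\|G^{*-1}\|=O(1)$ by Section 8.2. Under either model, $\beta^{A*}=\beta$.

*Step 3.* The matrix defining $\eta_j^*$ is $\succeq\rho\,\mathrm{Id}$.

Under $\mathcal A$, (6) gives $(A-r_j^*)/h_j^*=(A-e)/g_j^*$. By (12), $\eta_j^*=0$, the denominator of $\beta_j^{B*}$ is $\langle1/g_j^*\rangle$, and $\beta_j^{B*}=\beta_j$.

Under $\mathcal B$, write $(f_1,f_2)_j=E\int f_1f_2Y\,dt/h_j$ and $a_j=A-r_j^*-\eta_j^{*\top}R_j^*$. The ridge normal equations, and comparison of the ridge criterion with its value at $\eta=0$, give
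$$(R_j^*,a_j)_j=\rho\eta_j^*,\qquad (a_j,a_j)_j+\rho|\eta_j^*|^2=O(1).$$
Therefore
$$(R_j^*,a_j)_j=O(\rho^{1/2}).\tag{18}$$
By (6) and (12), the true $r_j$ minimizes $(A-f,A-f)_j$ over functions $f(t,Z)$, and the minimum is $\mathcal I_j^{\rm eff}$. So the denominator $D_j=(a_j,A)_j$ satisfies
$$D_j=(a_j,a_j)_j+(a_j,r_j^*)_j+\rho|\eta_j^*|^2\ge(a_j,a_j)_j-O(\rho^{1/2}),\qquad (a_j,a_j)_j\ge\mathcal I_j^{\rm eff}.\tag{19}$$
It is bounded away from zero for large $n$. Since $\gamma_j^*=\gamma_j$, we have $\beta_j^{B*}=\beta_j$.

**Expansion.** The population parameters are $O(L_n)$. By Assumption 2, $F$ and its first two derivatives are bounded by $L_n$ on a ball of fixed radius around $\xi^*$. The Jacobian $E\,\partial_\xi F(\xi^*)$ is block triangular. We have just bounded the inverses of its diagonal blocks, so its inverse is $O(L_n)$.

Assumption 2 and Taylor's formula give $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. Monotonicity then gives the same rate for $\hat\kappa-\kappa^*$. Each later block solves a linear system whose coefficients are sample means evaluated at earlier blocks. By induction and Chebyshev's inequality, these coefficients are within $O_p(L_nn^{-1/2})$ of their population values. Hence $\hat\xi-\xi^*=O_p(L_nn^{-1/2})$.

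Expanding $\mathbb P_nF(\hat\xi)=0$ now gives
$$\hat\xi-\xi^*=-\{E\,\partial_\xi F(\xi^*)\}^{-1}\mathbb P_nF(\xi^*)+O_p(L_n/n).\tag{20}$$
Let $\varphi^A$ and $\varphi^B$ be the resulting influence functions of $\hat\beta^A$ and $\hat\beta^B$. They have mean zero and are bounded by $L_n$. Their estimates in Step 4 have error $O_p(L_nn^{-1/2})$, uniformly over the observations.

Let $d=\varphi^A-\varphi^B$, let $W$ be the population value of $\hat W$, and put $\varphi=\varphi^A-Wd$ and $V_n=E\varphi\varphi^\top$. Then $W=O(L_n)$ and $\hat W-W=O_p(L_nn^{-1/2})$. It follows that
$$\hat\beta-\beta=\mathbb P_n\varphi+O_p(L_n/n),\qquad|\varphi|\le L_n,\qquad\hat V-V_n=o_p(1).\tag{21}$$

Completing the square shows that $W$ minimizes $E(\varphi^A-W'd)^{\otimes2}+\rho W'W'^\top$ over $W'$ in the order $\preceq$. Comparison with $W'=0$ and $W'=\mathrm{Id}$ gives
$$V_n\preceq\operatorname{Var}(\varphi^A),\qquad V_n\preceq\operatorname{Var}(\varphi^B)+\rho\,\mathrm{Id}.\tag{22}$$

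**Case (a).** At the true $(\alpha,\beta)$, the tied score has mean zero for every weight. Estimating the weights therefore contributes nothing to (20). Estimating $G$ contributes nothing because $E\psi=0$. The contribution of $\tilde\beta$ cancels because $G^*$ is the slope of $\psi$.

Differentiating $E\psi=0$ and $ES_\alpha=0$ along model $\mathcal A$ gives
$$E\,\partial_\alpha\psi=-E(\psi S_\alpha^\top),\qquad E\,\partial_\alpha S_\alpha=-E(S_\alpha S_\alpha^\top).$$
Boundedness justifies the differentiation. Thus
$$\varphi^A=G^{*-1}\big[\psi-E(\psi S_\alpha^\top)\{E(S_\alpha S_\alpha^\top)\}^{-1}S_\alpha\big].$$
As in Pierce (1982), the bracket is a least squares residual, so its variance is $\preceq\Sigma$. Theorem 1(a) gives $\operatorname{Var}(\varphi^A)\preceq\operatorname{diag}\{1/\Omega_j(w_j^*)\}$. Together with (17) and (22), this proves (a).

**Case (b).** Under $\mathcal B$,
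$$\hat\beta_j^B-\beta_j=\frac{\mathbb P_n\int\hat H_j\{dM_j-(\tilde\gamma_j-\gamma_j)^\top v\,Y\,dt\}}{\mathbb P_n\int\hat H_jA\,Y\,dt}.$$
Since $E\int H\,dM_j=0$ for every fixed bounded $H(t,A,Z)$, estimating $H_j$ contributes nothing to (20). Hence
$$\varphi_j^B=D_j^{-1}\Big\{\int\frac{a_j}{h_j}\,dM_j-(v,a_j)_j^\top\varphi_{\gamma_j}\Big\},$$
where $\varphi_{\gamma_j}$ is the influence function of $\tilde\gamma_j$. It is bounded by a constant, by Assumption 2(i). The second term is thus $O(\rho^{1/2})$ by (18).

The martingale integrals are uncorrelated across $j$ and have variances $(a_j,a_j)_j$. By (19),
$$\operatorname{Var}(\varphi^B)\preceq\operatorname{diag}\{1/\mathcal I_j^{\rm eff}\}+O(\rho^{1/2})\,\mathrm{Id}.$$
With (22), this proves (b). In both cases $V_n$ is bounded.

**Asymptotic normality.** It remains to bound $V_n$ below. Fix a large $n$ and replace $\beta$ by $\beta+s$ in the true distribution. This family has the bounded score $S_\beta=(\int A\,dM_j/h_j)_j$ at $s=0$.

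For small $s$, a correct working model stays correct and the hazards stay in the region where $\chi$ is the identity. So the population values of $\hat\beta^A$ and $\hat\beta^B$ both equal $\beta+s$. Implicit differentiation of $E_sF\{\xi^*(s)\}=0$ gives
$$E(\varphi^AS_\beta^\top)=E(\varphi^BS_\beta^\top)=\mathrm{Id}.$$
Hence $E(\varphi S_\beta^\top)=\mathrm{Id}$. By Cauchy–Schwarz, $V_n\succeq\{E(S_\beta S_\beta^\top)\}^{-1}$, which is bounded below uniformly in $n$.

Since $|\varphi|\le L_n=o(\sqrt n)$, Lindeberg's theorem applies to (21). ∎

### 8.5 Proof of Theorem 3

**Affine links.** Here $\zeta$ is constant, and (11) is model (1) with hazard difference $\zeta\beta$. Apply Theorem 2 with the known $\omega=0$, with $v=1$, with the single weight $1$, and with $K$ enlarged. Reject when $\sqrt n\,\hat\beta>z_0\hat V^{1/2}$.

The level tends to $0.05$. At $\beta=n^{-1/2}$ the power is $\Phi(\zeta V_n^{-1/2}-z_0)+o(1)$. Theorem 2(a) gives
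$$\zeta^2/V_n\ge\zeta^2(EX)^2/(4E\delta)-o(1)=\mathcal I_\ell(\lambda_n)-o(1).$$

**Other links.** Now $\zeta$ is positive and not constant. We construct a hazard for which the data without covariates carry less information than the oracle score. We then make the covariates useless to any test.

*Step 1: two classes.* The convex hull of the graph of $\zeta$ contains a segment of positive slope. Indeed, if $\zeta$ is affine, positivity on $(0,\infty)$ forces its slope to be positive. Otherwise the hull has an interior point. So there are $\mu,\nu,s>0$ such that the points
$$(\mu_\pm,\nu_\pm)=(\mu\pm\varepsilon,\ \nu\pm s\varepsilon)$$
lie in the hull for all small $\varepsilon>0$.

Consider the equal mixture of exponential distributions with rates $\mu_\pm+\beta\nu_\pm$, censored at $\tau$. At $\beta=0$, its survival function, its hazard and the risk-set mean of $\nu_\pm$ are
$$\bar S=\exp(-\mu t)\cosh(\varepsilon t),\qquad\bar h=\mu-\varepsilon\tanh(\varepsilon t),\qquad\bar\nu=\nu-s\varepsilon\tanh(\varepsilon t).$$
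The $\beta$-derivative of its cumulative hazard is $t\bar\nu$. So the derivative of its hazard is
$$\dot h=\bar\nu-s\varepsilon^2t/\cosh^2(\varepsilon t).$$
Its Fisher information is $i=\int\bar S\dot h^2/\bar h\,dt$.

We have $\dot h/\bar h=\nu/\mu+O(\varepsilon^2)$ uniformly in $t$. The variance of this ratio under the normalized measure $\bar S\bar h\,dt$ is therefore $O(\varepsilon^4)$, and
$$i=\frac{(\int\bar S\dot h\,dt)^2}{\int\bar S\bar h\,dt}+O(\varepsilon^4)=\frac{(\int\bar S\bar\nu\,dt)^2}{\int\bar S\bar h\,dt}-\frac{2\nu s\varepsilon^2}{\mu}\int t\exp(-\mu t)\,dt+O(\varepsilon^4).$$
Fix $\varepsilon$ so small that
$$i<\Big(\int\bar S\bar\nu\,dt\Big)^2\Big/\int\bar S\bar h\,dt.\tag{23}$$

*Step 2: approximation within (11).* Since $(\mu_\pm,\nu_\pm)$ lie in the hull, there are positive step functions $f_\pm$ of period one with
$$\int_0^1f_\pm=\mu_\pm,\qquad\int_0^1\zeta(f_\pm)=\nu_\pm.$$
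Let $\Theta$ be uniform on $[0,1)$. Then $\sigma=\operatorname{sign}(\Theta-\frac12)$ and $\vartheta=2\Theta\bmod1$ are independent and uniform. Put $\lambda(t,\Theta)=f_\sigma(kt+\vartheta)$.

Uniformly in $t$ and $\Theta$,
$$\Lambda(t):=\int_0^t\lambda=\mu_\sigma t+O(1/k),\qquad\dot\Lambda(t):=\int_0^t\zeta(\lambda)=\nu_\sigma t+O(1/k).$$
For each $t$, we also have $E(\lambda\mid\sigma)=\mu_\sigma$ and $E\{\zeta(\lambda)\mid\sigma\}=\nu_\sigma$.

Mix over $\Theta$ the distributions with hazard $\ell^{-1}\{\ell(\lambda)+\beta\}$. At $\beta=0$, the density and its $\beta$-derivative are
$$E\{\lambda\exp(-\Lambda)\}\qquad\text{and}\qquad E[\{\zeta(\lambda)-\lambda\dot\Lambda\}\exp(-\Lambda)].$$
As $k\to\infty$, they converge uniformly to their counterparts in Step 1. So do the mass at $\tau$ and its derivative. The densities and masses are bounded away from zero, so the Fisher information $i_k$ of this mixture tends to $i$.

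In the same way, $4\mathcal I_\ell(\lambda)$ tends to the right side of (23). Fix $k$ with
$$i_k/4<\mathcal I_\ell(\lambda).\tag{24}$$

*Step 3: hiding the covariate.* We use a mixture argument in the manner of Robins and Ritov (1997). For $u\in[0,1)^{n^3}$, put
$$\Theta=Z_2+u_{\lceil n^3Z_1\rceil}\bmod1.$$
This is uniform for every fixed $u$. Consider the hazards defined by
$$\ell(h)=\ell\{\lambda(t,\Theta)\}+(A-\tfrac12)\beta,\qquad\beta\in\{0,n^{-1/2}\}.$$
For large $n$ they satisfy (11), with baselines in a fixed interval $[1/K,K]$. Their oracle information does not depend on $u$ and tends to $\mathcal I_\ell(\lambda)$.

Suppose that the oracle can be matched. The level and power bounds hold along every sequence of baselines, so they hold uniformly in $u$. They therefore also hold after averaging over independent uniform coordinates of $u$.

With probability at least $1-1/(2n)$, the indices $\lceil n^3Z_{1i}\rceil$ are distinct. In that case the $\Theta_i$ are independent and uniform given all treatments and covariates. The averaged distribution is thus within $1/(2n)$, in total variation, of an i.i.d. sample in which $Z$ is independent of $(A,X,\delta)$. In that sample, $(X,\delta)$ given $A$ follows the mixture of Step 2 with parameter $(A-\frac12)\beta$.

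This is a fixed, smooth one-parameter family with Fisher information $i_k/4$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2) and the Neyman–Pearson lemma, the limiting power is at most $\Phi\{(i_k/4)^{1/2}-z_0\}$. By (24) this is less than $p_\ell(\lambda)$, a contradiction. ∎
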